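\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Exact Cut-offs and the Native Spaces of\\ Compactly Supported Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compactly supported kernels usually serve as approximate substitutes for globally supported ones. This paper determines when the substitution can be exact. We prove that an isotropic positive definite kernel $C$ in $\R^d$ coincides, up to distance $R$, with a compactly supported isotropic positive definite kernel if, and only if, its native space on a ball of diameter $R$ is closed under multiplication by ${\rm e}^{x_1}$. An equivalent condition is that $(b+x_1+y_1)\,C(\|x-y\|)$ be positive definite on the ball for some real $b$. No assumption is made on smoothness or on the spectrum. Moreover, the least such $b$ equals the least support radius up to a factor that depends only on $d$. As by-products, we decide the question for every kernel that is valid in all dimensions, find the order of the least radius for the Mat\'ern class, and determine up to an absolute constant the least order of a moving average with prescribed autocovariances.
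\end{abstract}

\section{Introduction}

The native space of a kernel governs interpolation errors, the regularity of Gaussian random fields and the behavior of misspecified kriging. Much effort has therefore gone into designing compactly supported kernels with a prescribed native space. The generalized hypergeometric class of \citet{EPB} gathers most of these designs. It has Sobolev smoothness, and it reaches the Mat\'ern, Gaussian and Schoenberg kernels as limits when the support grows to infinity.

This leaves a basic question that no parametric class can answer. Which kernels, and which native spaces, can be obtained on a bounded domain with a \emph{finite} support, and how large must the support be? We answer it for all isotropic kernels.

\subsection{Features of Interest}

\textbf{Exactness.} A \emph{cut-off} of a kernel keeps its values up to a distance $R$, vanishes beyond a range $a$, and remains positive definite. On any set of diameter at most $R$, the two kernels give the same likelihoods, predictors and sample laws. A cut-off also permits exact simulation by the fast Fourier transform on grids of any mesh.

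\head{Range.} The range fixes the size of the simulation box, as well as the sparsity of covariance matrices on larger domains. The least possible range is thus the quantity of practical interest.

\head{Heavy tails and hole effects.} These correspond to poles and zeros of the spectral density. A useful criterion has to allow for both.

\subsection{Challenges and Contribution}

\citet{Krein} showed that a continuous positive definite function on an interval extends to the line, and \citet{Rudin70} proved the analog for radial functions on a ball. Neither theorem says whether some extension has compact support. A necessary inequality between $C(R)$ and the range is due to \citet{BoasKac}.

Sufficient conditions come from the simulation literature. Following the intrinsic embedding of \citet{Stein}, \citet{Gneiting} obtained planar cut-offs under convexity conditions of P\'olya type. \citet{BCM} multiplied the kernel by a smooth window, assuming algebraic bounds on the spectral density and enough decay of the kernel. For Mat\'ern kernels with scale $\lambda$ and large smoothness $\nu$, \citet{BGNS} showed in this way that a range of order $R+\lambda\nu\log\nu$ suffices when $d\le3$. Other work concerns weaker forms of substitution, such as equivalence of Gaussian measures \citep{BFFP,BCFE} or preservation of convergence rates \citep{Xiang}, or asks whether a native space contains compactly supported \emph{functions} \citep{Karvonen}. We know of no earlier necessary and sufficient condition for a cut-off, even on the line.

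Theorem 1 provides one. The existence of a cut-off turns out to depend only on the native space \emph{as a set of functions}, and the least range is comparable to a generalized eigenvalue. For the Mat\'ern class, this removes the logarithm above and shows that the resulting order is optimal. For the exponential kernel with $\lambda\ge R$, the least range is of order $\sqrt{R\lambda}$, whereas the cut-offs cited above have ranges of order at least $\lambda$.

Several ingredients of the proof are borrowed. The passage between dimensions uses the turning bands operator \citep{Matheron}, with which \citet{EPB} create hole effects, and a renorming familiar from the theory of operator groups \citep[compare][]{Haase}. The use of discrete Cauchy transforms is inspired by the weighted Paley--Wiener spaces of \citet{LS}. One step adapts the iteration of \citet{Rubio}.

\subsection{How to Read this Paper}

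Theorem 1 and Table \ref{tab} convey the main message. Section \ref{sec:back} fixes the notation. Section \ref{sec:main} states the characterization. Section \ref{sec:exist} applies it to the existence of cut-offs, and Section \ref{sec:range} to their range. Consequences and conclusions follow in Sections \ref{sec:cons} and \ref{sec:concl}. Appendix \ref{app:tb} reduces the problem to the line, Appendix \ref{app:trig} contains the central construction, and Appendix \ref{app:proofs} completes the proofs.

\section{Background}\label{sec:back}

\subsection{Notation}
\begin{itemize}
\item $\ii$ is the imaginary unit, and $\varepsilon_1$ is the first coordinate vector of $\R^d$.
\item $R>0$ is a distance, and $\Omega=\{x\in\R^d:\|x\|<R/2\}$.
\item $u$ is a complex measure with compact support in $\Omega$, and $\hat u(\omega)=\int {\rm e}^{\ii\omega\cdot x}u({\rm d}x)$.
\item $\cE_d$ is the set of the $\hat u$ for which $u$ has a $C^\infty$ density.
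\item $P_yv(x)=\pi^{-1}\int v(x+yt)(1+t^2)^{-1}\dd t$ is the Poisson integral.
\item $A\lesssim B$ means $A\le cB$ for a constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$.
\item Positive definite is understood in the wide sense (semidefinite).
\end{itemize}

\subsection{Kernels and Native Spaces}

For a continuous stationary positive definite kernel $K$, put
\[
\|u\|_K^2=\iint K(x-y)\,u({\rm d}x)\,\bar u({\rm d}y).
\]
The native space $\cN(K,\Omega)$ is the reproducing kernel Hilbert space of $K$ on $\Omega$. Its unit ball consists of the functions $g$ with $|\int g\dd u|\le\|u\|_K$ for all finitely supported $u$. By duality and the closed graph theorem, $\cN(K,\Omega)$ is closed under multiplication by ${\rm e}^{x_1}$ if, and only if, there is a constant $M$ with
\begin{equation}\label{tilt}
\|{\rm e}^{x_1}u\|_K\le M\|u\|_K\quad\text{for all }u.
\end{equation}
We call such an $M$ a \emph{tilt bound}. By weak approximation, it suffices to check (\ref{tilt}) for finitely supported $u$, or for smooth $u$. When $K(0)>0$, point masses show that
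\begin{equation}\label{RM}
{\rm e}^{R/2}\le M.
\end{equation}

\subsection{Spectral Representations of Isotropic Kernels}

Let $\Phi_d$ be the class of continuous $C:[0,\infty)\to\R$ such that $C(\|x-y\|)$ is positive definite in $\R^d$. We identify $C$ with this kernel and always assume $C(0)>0$. With $\theta$ uniform on the unit sphere, \citet{Schoenberg} gives a finite symmetric measure $\mu$ on $\R$ such that
\begin{equation}\label{tb}
C(\|x\|)=\E\,C_1(\theta\cdot x),\qquad C_1(h)=\int {\rm e}^{\ii zh}\mu({\rm d}z).
\end{equation}
We call $C_1$ the \emph{line kernel} of $C$. The spectral measure $\mu_d$ of $C$ is the image of $\mu$ and of the law of $\theta$ under $(z,\theta)\mapsto z\theta$, and $\|u\|_C^2=\int|\hat u|^2\dd\mu_d$.

\subsection{Sobolev Spaces}

The Mat\'ern correlation $\cM_{\lambda,\nu}(h)=2^{1-\nu}\Gamma(\nu)^{-1}(h/\lambda)^\nu K_\nu(h/\lambda)$ has spectral density proportional to $(\lambda^{-2}+\|\omega\|^2)^{-s}$, with $s=\nu+d/2$. Its native space on $\Omega$ is the Sobolev space $H^s(\Omega)$. We write $\|u\|_{-s}^2=\int|\hat u|^2(1+\|\omega\|^2)^{-s}\dd\omega$.

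\section{The Class of Kernels with a Cut-off}\label{sec:main}

\subsection{Characterizing the Class}

Let $C\in\Phi_d$. A \emph{cut-off of $C$ at $R$, with range $a\ge R$}, is a function $K\in\Phi_d$ such that
\[
K=C\ \text{ on }[0,R],\qquad K=0\ \text{ on }[a,\infty).
\]
Let $a^*$ be the infimum of the ranges of all cut-offs, and let
\[
b^*=\inf\big\{b:\ (b+x_1+y_1)\,C(\|x-y\|)\text{ is positive definite on }\Omega\big\},
\]
with $\inf\emptyset=\infty$. Taking $x=y$ shows that $b^*\ge R$.

\head{Theorem 1} (Characterization of cut-offs)
{\it Let $d\ge1$, $C\in\Phi_d$ and $R>0$. The following are equivalent:
\begin{itemize}
\item[(C.1)] $C$ has a cut-off at $R$;
\item[(C.2)] $\cN(C,\Omega)=\cN(K,\Omega)$ as sets, for some continuous, stationary, compactly supported positive definite kernel $K$;
\item[(C.3)] $\cN(C,\Omega)$ is closed under multiplication by ${\rm e}^{x_1}$;
\item[(C.4)] $b^*<\infty$.
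\end{itemize}
Furthermore, there is a constant $\kappa_d$, depending only on $d$, such that
\begin{equation}\label{main}
\tfrac12\,b^*\le a^*\le\kappa_d\,b^*.
\end{equation}}
\hfill\BlackBox

\medskip
By the theorems of \citet{Krein} and \citet{Rudin70}, the statement also covers continuous radial kernels that are only given, and only known to be positive definite, on $\Omega$.

\begin{table}[ht]
\centering\small
\caption{Cut-offs of some kernels. Ranges are given up to constant factors.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Model & Restrictions & Cut-off, least range & Reference\\
\midrule
Mat\'ern & $\nu<1$ fixed, $\lambda\ge R$ & $R^{1-\nu}\lambda^\nu$ & Theorem 3\\
 & $\nu=1$, $\lambda\ge R$ & $\lambda/\sqrt{\log(2\lambda/R)}$ & Theorem 3\\
 & $\nu>1$ fixed, $\lambda\ge R$ & $\lambda$ & Theorem 3\\
 & uniformly in $\nu\ge3/2$ & $R+\nu\lambda$ & Theorem 3\\
\midrule
Hole effect Mat\'ern & none & exists & Proposition 1\\
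Generalized Cauchy & exponent less than $2$ & exists & Proposition 1\\
Valid in all dimensions & nonconstant & exists iff (\ref{logint}) holds & Theorem 2\\
Exponential plus cosines & as in (\ref{lac}) & does not exist & Section \ref{sec:prop}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Properties}\label{sec:prop}

\noindent\textbf{Computation.} Take finitely many sites in $\Omega$, with a nonsingular covariance matrix $\Sigma$. Let $D$ be the diagonal matrix of their first coordinates. The spectral radius of $\Sigma^{-1}(D\Sigma+\Sigma D)$ is a lower bound for $b^*$. For strictly positive definite $C$, it increases to $b^*$ as the sites fill $\Omega$. Two sites approaching $\pm R\varepsilon_1/2$ give a bound of Boas--Kac type:
\begin{equation}\label{two}
b^*\ge R\,\big(1-C(R)^2/C(0)^2\big)^{-1/2}.
\end{equation}

\head{Spectral spread.} Write $\|G\|$ for the norm in $L_2(\mu_d)$. By isotropy, a tilt bound means that
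\begin{equation}\label{shift}
\|G(\cdot+\ii\xi)\|\le M\|G\|,\qquad G\in\cE_d,\ \|\xi\|=1 .
\end{equation}
For real $t$, one has $|\omega_1-t+\ii|\ge1$, and hence
\begin{equation}\label{hardy}
\|G\|\le M\|G(\cdot+\ii\varepsilon_1)\|\le M\|(\omega_1-t+\ii)\,G(\cdot+\ii\varepsilon_1)\|\le M^2\|(\omega_1-t)\,G\|.
\end{equation}

\head{Roughness is not enough.} In $d=1$, consider
\begin{equation}\label{lac}
C(h)={\rm e}^{-h}+\sum_{l\ge1}2^{-3l/2}\cos(2^lh).
\end{equation}
Like the exponential kernel, it satisfies $C(0)-C(h)\sim h$. Take $t=2^l$ and $G=\psi(\cdot-t)$, where $\psi\in\cE_1$ and $\psi(0)=1$. Then $\|G\|^2\gtrsim2^{-3l/2}$, while $\|(\omega-t)G\|^2\lesssim2^{-2l}$. This violates (\ref{hardy}), so $C$ has no cut-off at any distance.

\section{Special Cases through the Native Space}\label{sec:exist}

\noindent\textbf{Proposition 1} (Sobolev kernels)
{\it Let $C\in\Phi_d$ and $s>d/2$. If $\cN(C,\Omega)=H^s(\Omega)$, then $C$ has a cut-off at $R$. The hypothesis holds for every $R$ if, outside some compact set, $\mu_d$ has a density comparable to $\|\omega\|^{-2s}$.}
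\hfill\BlackBox

\medskip
Nothing is required at low frequencies. The result thus covers the hole effect Mat\'ern kernels described by \citet{EPB}. It also covers the heavy-tailed kernels $(1+h^\alpha)^{-\beta}$, $0<\alpha<2$, $\beta>0$, whose spectral tails are given by \citet{LimTeo}.

Now let $C\in\Phi_\infty=\bigcap_d\Phi_d$ be nonconstant. By \citet{Schoenberg}, $C$ is a mixture of Gaussian kernels, so it never vanishes. Apart from a possible atom at the origin, $\mu_d$ has a density $f(\|\omega\|)$, where
\begin{equation}\label{mix}
f(r)=\int_0^\infty {\rm e}^{-tr^2}m({\rm d}t)
\end{equation}
and $m$ is a nonzero measure on $(0,\infty)$ that is finite on bounded sets.

\head{Theorem 2} (Kernels valid in all dimensions)
{\it Let $C\in\Phi_\infty$ be nonconstant, and fix $d$. If
\begin{equation}\label{logint}
\int_1^\infty\frac{\log f(r)}{r^2}\dd r>-\infty,
\end{equation}
then $C$ has a cut-off in $\Phi_d$ at every distance. Otherwise, it has none at any distance.}
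\hfill\BlackBox

\section{Special Cases through the Least Range}\label{sec:range}

\subsection{Mat\'ern Kernels}

\noindent\textbf{Theorem 3}
{\it Let $C=\cM_{\lambda,\nu}$. For all $\lambda,R>0$:
\begin{itemize}
\item[(a)] $a^*\asymp R/\sqrt{1-C(R)}$, with constants depending only on $d$ and $\nu$;
\item[(b)] if $\nu\ge3/2$, then $a^*\asymp R+\nu\lambda$, with constants depending only on $d$.
\end{itemize}}
\hfill\BlackBox

\medskip
For fixed $\nu$, the two-point obstruction (\ref{two}) is therefore the only one, up to constants. The first three rows of Table \ref{tab} follow from the expansion of $K_\nu$ at the origin.

\subsection{Moving Averages}

\noindent\textbf{Proposition 2}
{\it Let $n\ge1$, and let $\Sigma=[c_{|j-l|}]_{j,l=0}^n$ be a real nonsingular covariance matrix. Put $D={\rm diag}(j-n/2)_{j=0}^n$, and let $b$ be the spectral radius of $\Sigma^{-1}(D\Sigma+\Sigma D)$. Let $q^*$ be the least $q\ge n$ such that some moving average of order at most $q$ has autocovariances $c_0,\dots,c_n$ at lags $0,\dots,n$. Then $b/2\le q^*\le\kappa b$, where $\kappa$ is an absolute constant.}
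\hfill\BlackBox

\medskip
This also bounds the size of a nonnegative definite circulant matrix containing $\Sigma$, a problem studied by \citet{DMS}.

\section{Consequences of the Characterization}\label{sec:cons}

\begin{enumerate}
\item A cut-off can be periodized with any period of at least $R+a$ without changing its values up to distance $R$. The periodized kernel has nonnegative discrete Fourier coefficients on every regular grid of the torus, so simulation is exact. For the exponential kernel with $\lambda\ge R$, Theorem 3 reduces the volume of the torus from order $\lambda^d$ to order $(R\lambda)^{d/2}$.

\item Equivalent Gaussian measures have the same native space. Suppose that a centered Gaussian field with kernel in $\Phi_d$ is \emph{equivalent} on $\Omega$ to a stationary one with a continuous, compactly supported kernel. By (C.2), it is then \emph{equal} in law on $\Omega$ to another such field.

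\item Under Proposition 1 or condition (\ref{logint}), no data from a bounded region, even a complete record with unlimited replicates, can rule out a finite range of dependence. The most that such data can establish is a lower bound on the range, of order $b^*$.

\item On the line, compactly supported kernels are transitive covariograms of compactly supported functions \citep{BoasKac}. Theorem 1 hence identifies the stationary Gaussian processes on an interval that are moving averages of white noise over a finite window.
\end{enumerate}

\section{Concluding Remarks}\label{sec:concl}

On a ball, the only trace that compact support leaves on an isotropic kernel is the invariance of its native space under exponential tilting. We have not tried to optimize $\kappa_d$, and the construction is not meant as a numerical recipe. The necessity of (C.3) holds without isotropy. Our proof of sufficiency uses isotropy when $d\ge2$, and we make no claim for anisotropic kernels, for which even the unconstrained extension theorem can fail \citep{Rudin63}.

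\appendix

\section{A Turning Bands Reduction to the Line}\label{app:tb}

Throughout this appendix, $d\ge2$. We use the following form of the Paley--Wiener--Schwartz theorem. Let $F$ be an even entire function with $|F(z)|\lesssim(1+|z|)^N{\rm e}^{a|{\rm Im}\,z|}$. Then $F(\|\omega\|)$ is the Fourier transform of a distribution supported in $\{\|x\|\le a\}$. Indeed, $F(\sqrt{\zeta\cdot\zeta})$ is entire in $\mathbb{C}^d$, and $|{\rm Im}\sqrt{\zeta\cdot\zeta}|\le\|{\rm Im}\,\zeta\|$.

\head{Lemma 1}
{\it If $C$ has tilt bound $M$ on $\Omega$, then its line kernel has a tilt bound $M_1$ on $(-R/2,R/2)$ that depends only on $d$ and $M$.}
\hfill\BlackBox

\head{Proof}
Constants depend only on $d$ and $M$. Every $\xi\in\R^d$ is a sum of at most $\|\xi\|+2$ unit vectors. By (\ref{shift}), the shift by $\ii\xi$ thus changes $\|G\|$ by a factor between $M^{-\|\xi\|-2}$ and $M^{\|\xi\|+2}$. Put $q=1+\log M$ and
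\[
\|G\|_*^2=\int_{\R^d}\|G(\cdot+\ii\xi)\|^2\,{\rm e}^{-2q\|\xi\|}\dd\xi,\qquad G\in\cE_d .
\]
This Hilbert seminorm is equivalent to $\|\cdot\|$ and invariant under the orthogonal group. It satisfies $\|G(\cdot+\ii\xi)\|_*\le{\rm e}^{q\|\xi\|}\|G\|_*$. Differentiating at $\xi=0$ gives
\begin{equation}\label{diss}
|{\rm Re}\,\langle\ii\,\partial_1G,G\rangle_*|\le q\|G\|_*^2 .
\end{equation}
Differentiation is legitimate because the difference quotients converge uniformly on $\R^d$.

Write $g\in\cE_1$ as $g(z)=p(z^2)+z\,r(z^2)$, and define
\[
\cL g(\omega)=p(\|\omega\|^2)+\sqrt d\,\omega_1\,r(\|\omega\|^2).
\]
The functions $p(\|\omega\|^2)$ and $r(\|\omega\|^2)$ decrease rapidly, so they belong to $\cE_d$ by the Paley--Wiener--Schwartz theorem. Hence $\cL g\in\cE_d$. Since $\mu$ is symmetric and $\E\theta_1^2=1/d$, the two terms of $\cL g$ are orthogonal and $\|\cL g\|=\|g\|_{L_2(\mu)}$. A direct computation gives
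\begin{equation}\label{dunkl}
\sqrt d\,\partial_1\cL g=\cL(g')+(d-1)\,r(\|\omega\|^2)+2\,(d\omega_1^2-\|\omega\|^2)\,r'(\|\omega\|^2).
\end{equation}
The last term is a radial function times a spherical harmonic of degree $2$, while $\cL g$ involves only degrees $0$ and $1$. These degrees carry inequivalent irreducible representations of the orthogonal group. By Schur's lemma, the last term is orthogonal to $\cL g$ for $\langle\cdot,\cdot\rangle_*$. For the middle term, (\ref{hardy}) gives
\[
\big\|r(\|\omega\|^2)\big\|\le M^2\big\|\omega_1\,r(\|\omega\|^2)\big\|\le M^2\|\cL g\| .
\]
Thus (\ref{diss}) and (\ref{dunkl}) imply $|{\rm Re}\,\langle\ii\cL(g'),\cL g\rangle_*|\lesssim\|\cL g\|_*^2$. Apply this to $g_y=g(\cdot+\ii y)\in\cE_1$. The function $N(y)=\|\cL g_y\|_*^2$ satisfies $|N'|\lesssim N$, so $N(\pm1)\lesssim N(0)$ by Gronwall's lemma. This is (\ref{shift}) for $C_1$.

\head{Lemma 2}
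{\it If the line kernel has a cut-off in $\Phi_1$ at $R$ with range $a_1$, then $C$ has a cut-off in $\Phi_d$ at $R$ with range $a_1+\lfloor d/2\rfloor(R+a_1)$.}
\hfill\BlackBox

\head{Proof}
Write the cut-off as $K_1(h)=\int{\rm e}^{\ii zh}F_1(z)\dd z$. The density $F_1$ is even, nonnegative, integrable and entire, with $|F_1(z)|\lesssim{\rm e}^{a_1|{\rm Im}\,z|}$. We add a hole effect that is invisible up to distance $R$.

Let $k=\lfloor d/2\rfloor$, $L=R+a_1$ and $W(z)=c\sin^{2k}(Lz/2)$, with $c$ chosen so that $W(z)=1+\sum_{0<|l|\le k}w_l{\rm e}^{\ii lLz}$. For $v\ge1$ and $|h|\le R$,
\begin{equation}\label{gap}
\int{\rm e}^{\ii zh}F_1(z)W(vz)\dd z=K_1(h)+\sum_{l\ne0}w_lK_1(h+lvL)=C_1(h).
\end{equation}
The function $\psi_0(z)=W(z)/z^{2k}$ is even and entire, and $|\psi_0(z)|\lesssim{\rm e}^{kL|{\rm Im}\,z|}/(1+|z|^2)$.

If $d$ is odd, put $\psi=\psi_0$, so that $|z|^{d-1}\psi(z)=W(z)$ on $\R$. If $d$ is even, put $\psi(z)=c'\int_\R\psi_0(\sqrt{z^2+t^2})\dd t$. This function is even and entire, and $|\psi(z)|\lesssim(1+|z|){\rm e}^{kL|{\rm Im}\,z|}$. For real $z\neq0$, the substitution $t=|z|\tan\vartheta$ gives
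\[
|z|^{d-1}\psi(z)=c'\int_{-\pi/2}^{\pi/2}W(z/\cos\vartheta)\cos^{d-2}\vartheta\dd\vartheta .
\]
We choose $c'$ so that the weight has total mass one.

In both cases, $|z|^{d-1}\psi(z)$ is an average of functions $W(vz)$ with $v\ge1$. The finite nonnegative measure $|z|^{d-1}\psi(z)F_1(z)\dd z$ defines a member $K$ of $\Phi_d$ through (\ref{tb}). By (\ref{gap}), $K=C$ on $[0,R]$. The spectral density of $K$ in $\R^d$ is a multiple of $(\psi F_1)(\|\omega\|)$, so $K$ vanishes beyond $a_1+kL$.

\section{Nonnegative Trigonometric Polynomials with Prescribed Coefficients}\label{app:trig}

Let $0<\delta\le1$ and $\T=\R/(2\pi/\delta)\Z$. For $x\in\T$, let $|x|$ be the distance to $0$, and put $\langle x\rangle=1+|x|$. Let $\cP_n$ be the space of polynomials of degree at most $n$ in ${\rm e}^{\ii\delta z}$. The \emph{frequencies} of $\sum c_\tau{\rm e}^{\ii\tau z}$ are the $\tau$ with $c_\tau\ne0$.

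\head{Lemma 3}
{\it Let $n\ge1$, and let $\mu_0$ be a nonzero finite positive measure on $\T$, with $L_2$ norm $\|\cdot\|$. Suppose that
\begin{equation}\label{hyp}
\|g(\cdot\pm\ii)\|\le M\|g\|,\qquad g\in\cP_n .
\end{equation}
Then there is a trigonometric polynomial $F\ge0$ on $\T$ such that $\int_\T|g|^2F\dd x=\|g\|^2$ for all $g\in\cP_n$. Its frequencies lie in $[-a,a]$, where $a$ depends only on $M$.}
\hfill\BlackBox

\head{Proof}
All constants depend only on $M$, and not on $n$, $\delta$ or $\mu_0$. Taking $g={\rm e}^{\ii n\delta z}$ shows that $n\delta\le\log M$.

Call a positive measure on $\T$ \emph{representing} if it induces the same norm as $\mu_0$ on $\cP_n$. We use two classical facts \citep[Chapters 1 and 4]{GS}. Every nonnegative Toeplitz form on $\cP_n$ is induced by a positive measure. If the form is nondegenerate, this measure can be taken to consist of exactly $n+1$ atoms.

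Put $e_t(z)=({\rm e}^{\ii\delta(z-t)}-1)/\delta$ and $k(x)=1/e_0(x+\ii)$. For $x,s,t\in\T$,
\[
|e_t(x)|\le|x-t|,\qquad |k(x)|\le2,\qquad|k(x)|\asymp\langle x\rangle^{-1},
\]
and $|k(x+s)-k(x)|\le|s|\,|k(x)|\,|k(x+s)|$. The last inequality gives the first bound below. That bound implies $|k(x+s)|\le(1+2|s|)|k(x)|$, which gives the second:
\begin{equation}\label{kdiff}
|k(x+s)-k(x)|\le2|s|\,|k(x)|,\qquad |k(x+s)-k(x)|\le2\langle s\rangle^2|k(x)|^2 .
\end{equation}

\medskip\noindent\emph{Step 1: separated nodes.}
Since $|e_t(x+\ii)|\ge1/2$, the argument for (\ref{hardy}) gives
\begin{equation}\label{dh}
\|g\|\le2M^2\|e_tg\|,\qquad g\in\cP_{n-1},\ t\in\T .
\end{equation}
Suppose that $\mu_0$ were supported on at most $n$ points. Take for $t$ one of them, and for $g$ a polynomial that vanishes exactly at the others. This contradicts (\ref{dh}). The form is therefore nondegenerate, and some representing measure consists of $n+1$ atoms $t_0,\dots,t_n$.

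Apply (\ref{dh}) with this measure, with $t=t_j$, and with $g$ vanishing at all nodes except $t_j$ and $t_l$. It follows that
\begin{equation}\label{sep}
|t_j-t_l|\ge1/(2M^2),\qquad j\ne l .
\end{equation}
Let $A=\prod_je_{t_j}$ and $B(x)=A(x+\ii)$. The polynomials $A/e_{t_j}$ form an orthogonal basis of $\cP_n$. Put $v_j=\|A/e_{t_j}\|^{-2}$. For $g=\sum_jc_jA/e_{t_j}$, one has
\[
\|g\|^2=\sum_j\frac{|c_j|^2}{v_j},\qquad g(x+\ii)=B(x)\Gamma_g(x),\qquad \Gamma_g(x):=\sum_jc_j\,k(x-t_j).
\]

\medskip\noindent\emph{Step 2: spreading a representing measure.}
Let $\mu$ be any representing measure, and put $\sigma=|B|^2\mu$. By (\ref{hyp}),
\begin{equation}\label{cauchy}
\int|\Gamma_g|^2\dd\sigma\le M^2\|g\|^2 .
\end{equation}
Let $V(x)=\sum_jv_j|k(x-t_j)|^2$. Fix $x_0$ and choose $c_j=v_j\overline{k(x_0-t_j)}$, so that $\|g\|^2=\Gamma_g(x_0)=V(x_0)$. For $|x-x_0|\le1/4$, the first bound in (\ref{kdiff}) gives $|\Gamma_g(x)|\ge V(x_0)/2$ and $V(x)\le9V(x_0)/4$. Then (\ref{cauchy}) yields $\int_{|x-x_0|\le1/4}V\dd\sigma\le9M^2$. Summing over arcs,
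\begin{equation}\label{local}
\int V(x)\,|k(x-t)|^2\,\sigma({\rm d}x)\lesssim1,\qquad t\in\T .
\end{equation}
For arbitrary $g$, the second bound in (\ref{kdiff}) and the Cauchy--Schwarz inequality give
\[
|\Gamma_g(x+s)-\Gamma_g(x)|^2\le4\langle s\rangle^4\,V(x)\sum_j\frac{|c_j|^2}{v_j}|k(x-t_j)|^2 .
\]
With (\ref{cauchy}) and (\ref{local}), this shows that $\int|\Gamma_g(x+s)|^2\sigma({\rm d}x)\lesssim\langle s\rangle^4\|g\|^2$. Define
\[
\Psi(s)=\langle s\rangle^{-6},\qquad \cS\mu=|B|^{-2}\,\big(\Psi*(|B|^2\mu)\big).
\]
Integrating against $\Psi(s)\dd s$, we get $\int|g(x+\ii)|^2\cS\mu(x)\dd x\lesssim\|g\|^2$. Now replace $g$ by $g(\cdot-\ii)$ and use (\ref{hyp}). There is thus an $\epsilon>0$, depending only on $M$, such that every representing measure satisfies
\begin{equation}\label{dom}
\epsilon\int|g|^2\,\cS\mu\dd x\le\|g\|^2,\qquad g\in\cP_n .
\end{equation}

\medskip\noindent\emph{Step 3: a measure that dominates its own spread.}
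The difference of the two sides of (\ref{dom}) is a nonnegative Toeplitz form, so it is induced by a positive measure. Adding $\epsilon\,\cS\mu\dd x$ to it gives a representing measure $\mu'\ge\epsilon\,\cS\mu\dd x$. Starting from $\mu_0$, we obtain representing measures with $\mu_{l+1}\ge\epsilon\,\cS\mu_l\dd x$. The average $\bar\mu=\sum_{l\ge0}2^{-l-1}\mu_l$ is representing. Since $\cS$ is linear,
\begin{equation}\label{self}
|B|^2\bar\mu\ \ge\ \frac\epsilon2\,\big(\Psi*(|B|^2\bar\mu)\big)\dd x .
\end{equation}

\medskip\noindent\emph{Step 4: an approximate reciprocal of $B$.}
For $L\ge1$, $m=\lceil L/\delta\rceil$ and a positive $T\in\delta\Z$, put
\[
\phi(z)={\rm e}^{\ii Tz}\Big(\frac1m\sum_{l=0}^{m-1}{\rm e}^{\ii l\delta z}\Big)^2 .
\]
Then $\phi(0)=1$, $|\phi(x)|\le\pi^2/(L|x|)^2$ and $|\phi(x+\ii)|\le4{\rm e}^{-T}|k(x)|^2$. By (\ref{sep}), we can fix $L\lesssim1$ so that $\sum_{l\ne j}|\phi(t_j-t_l)|\le1/2$ for all $j$, whatever $T$. The system $\sum_l\gamma_l\phi(t_j-t_l)=1$, $0\le j\le n$, then has a solution with $|\gamma_l|\le2$.

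The polynomial $S(z)=1-\sum_l\gamma_l\phi(z-t_l)$ vanishes at every node, so it is divisible by $A$. Using (\ref{sep}) again, $|S(x+\ii)-1|\lesssim{\rm e}^{-T}$. Fix $T\lesssim1$ so that this is at most $1/2$. Then $G(x)=(S/A)(x+\ii)$ is a trigonometric polynomial with frequencies in $[0,T+2L]$, and
\[
1/2\le|GB|\le3/2\quad\text{on }\T .
\]
By (\ref{self}), the measure $\rho=|G|^{-2}\bar\mu=|GB|^{-2}|B|^2\bar\mu$ satisfies
\begin{equation}\label{rho}
\rho\ \ge\ \frac{\epsilon}{18}\,(\Psi*\rho)\dd x .
\end{equation}

\medskip\noindent\emph{Step 5: smoothing.}
Let $a_0=\log M+T+2L$. For $g\in\cP_n$, the frequencies of $|gG|^2$ lie in $[-a_0,a_0]$. Fix two even smooth real functions on $\R$. The first, $\chi$, equals $1$ on $[-a_0,a_0]$ and vanishes outside $[-2a_0,2a_0]$. The second, $\varphi$, is positive definite, vanishes outside $[-1,1]$, and has $\varphi(0)=1$. For $N\ge2a_0$, put
\[
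J(x)=\frac\delta{2\pi}\sum_{\tau\in\delta\Z}\varphi(\tau/N)\,{\rm e}^{\ii\tau x},\qquad
Q(x)=\frac\delta{2\pi}\sum_{\tau\in\delta\Z}\chi(\tau)\big(1-\varphi(\tau/N)\big){\rm e}^{\ii\tau x}.
\]
By Poisson summation, $J$ is the periodization of a fixed probability density contracted by the factor $N$. Since $\Psi(x-s)\ge\Psi(x)\Psi(s)$, it follows that $J*\Psi\ge c_0\Psi$, with an absolute constant $c_0>0$.

Next, $\chi\,(1-\varphi(\cdot/N))$ tends to zero with all its derivatives as $N\to\infty$. Its inverse Fourier transform is thus bounded by $o(1)(1+|x|)^{-6}$ on $\R$. The period of $\T$ is at least $2\pi$, so periodization gives $|Q|\le o(1)\Psi$, uniformly in $\delta$. Fix $N\lesssim1$ such that $|Q|\le c_0\epsilon\Psi/18$. By (\ref{rho}),
\[
(J+Q)*\rho\ \ge\ \frac\epsilon{18}\,J*\Psi*\rho-|Q|*\rho\ \ge\ 0 .
\]
Therefore $F=|G|^2\,\big((J+Q)*\rho\big)$ is nonnegative, and its frequencies are bounded by $a=N+T+2L$. Convolution with the even function $J+Q$ leaves $|gG|^2$ unchanged. Hence
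\[
\int|g|^2F\dd x=\int|gG|^2\dd\rho=\int|g|^2\dd\bar\mu=\|g\|^2 .
\]

\section{Proofs}\label{app:proofs}

\noindent\textbf{Lemma 4}
{\it If a continuous stationary positive definite kernel $K$ vanishes for $\|x\|\ge a$, then $\|{\rm e}^{tx_1}u\|_K^2\le{\rm e}^{(a+R)|t|}\|u\|_K^2$ for all $u$ and all real $t$.}
\hfill\BlackBox

\head{Proof}
By continuity, we may assume that $u$ is supported on a lattice $\delta\Z^d$. By the symmetry $x\mapsto-x$, we may assume $t=-y\le0$. The quantity $\|u\|_K^2$ is the mean, over a period cell, of $|\hat u|^2w$, where $w(\omega)=\sum_{\tau\in\delta\Z^d}K(\tau){\rm e}^{-\ii\omega\cdot\tau}\ge0$.

Fix all coordinates except $x=\omega_1$. By the Fej\'er--Riesz theorem, $w=|G(x)|^2$, where
\[
G(z)=c\prod_{j=1}^m\sin\frac{\delta(z-\zeta_j)}2,\qquad m\delta\le a,\quad{\rm Im}\,\zeta_j\le0 .
\]
Since $|\sin(\alpha+\ii\beta)|^2=\sin^2\alpha+\sinh^2\beta$, one has $|G(x)|\le|G(x+\ii y)|$. Thus $|\hat u(x+\ii y)|^2w\le|(\hat uG)(x+\ii y)|^2$. The frequencies of $\hat uG$ differ by multiples of $\delta$ and have modulus at most $(a+R)/2$. By Parseval's identity, the mean of $|(\hat uG)(x+\ii y)|^2$ is at most ${\rm e}^{(a+R)y}$ times the mean of $|\hat uG|^2$. It remains to average over the other coordinates.

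\head{Lemma 5}
{\it Let $\mu_d$ have a bounded positive density, and let $y>0$. Suppose that the restriction $w$ of this density to any line parallel to $\varepsilon_1$ satisfies $P_y\log w\ge\log w-\Lambda$. Then $\|\hat u(\cdot+\ii y\varepsilon_1)\|^2\le{\rm e}^{Ry+\Lambda}\|\hat u\|^2$.}
\hfill\BlackBox

\head{Proof}
Let $g$ be the restriction of $\hat u$ to such a line. The function ${\rm e}^{\ii Rz/2}g(z)$ is bounded and analytic in the upper half-plane, so $\log|g(x+\ii y)|^2\le Ry+P_y\log|g|^2(x)$. By Jensen's inequality,
\[
|g(x+\ii y)|^2w(x)\le{\rm e}^{Ry+\Lambda}\exp\big(P_y\log(|g|^2w)(x)\big)\le{\rm e}^{Ry+\Lambda}P_y(|g|^2w)(x).
\]
Integrate over $x$, and then over the lines.

\head{Proof of Theorem 1}
Clearly (C.1) implies (C.2), and Lemma 4 shows that (C.2) implies (C.3).

Assume (C.3), with tilt bound $M$. We construct a cut-off whose range depends only on $d$ and $M$. By Lemma 1, the line kernel has a tilt bound $M_1$; if $d=1$, then $C_1=C$ and $M_1=M$. Let $\delta=2^{-l}$ be small, and let $n$ be the largest even integer with $n\delta<R$. For $g\in\cP_n$, the function ${\rm e}^{-\ii n\delta z/2}g(z)$ is the transform of a measure in $(-R/2,R/2)$. The image of $\mu$ on $\T$ therefore satisfies (\ref{hyp}) with the constant ${\rm e}^{R/2}M_1$, which is at most $M_1^2$ by (\ref{RM}).

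Let $F$ be given by Lemma 3, and put $K_\delta(\tau)=\int_\T\cos(\tau x)F(x)\dd x$ for $\tau\in\delta\Z$. This sequence is positive definite. It equals $C_1(\tau)$ for $|\tau|\le n\delta$ and vanishes for $|\tau|>a_1$, where $a_1\ge R$ depends only on $M_1$. A subsequence converges at all dyadic rationals to a positive definite function $K_1$. The limit agrees with $C_1$ on $(-R,R)$, and positive definiteness gives
\[
|K_1(\tau+h)-K_1(\tau)|^2\le2K_1(0)\big(K_1(0)-K_1(h)\big).
\]
So $K_1$ is uniformly continuous and extends to a cut-off of $C_1$ with range $a_1$. For $d\ge2$, Lemma 2 and (\ref{RM}) give a cut-off of $C$ whose range is at most some $a(d,M)$. This proves (C.1).

Assume (C.1), with range $a$. Differentiating the inequality of Lemma 4 at $t=0$ shows that $(a+R+x_1+y_1)C(\|x-y\|)$ is positive definite on $\Omega$. Hence (C.4) holds, and $b^*\le a+R\le2a$.

Finally, assume (C.4). After a change of the unit of length, $b^*=1$. By reflection, the kernel $(1-x_1-y_1)C(\|x-y\|)$ is positive definite on $\Omega$, so that
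\[
\frac{\rm d}{{\rm d}t}\|{\rm e}^{tx_1}u\|_C^2\le\|{\rm e}^{tx_1}u\|_C^2 .
\]
Thus ${\rm e}^{1/2}$ is a tilt bound, and there is a cut-off with range $\kappa_d:=a(d,{\rm e}^{1/2})$. Returning to the original unit gives (C.1) and the upper bound in (\ref{main}).

\head{Proof of Proposition 1}
The space $H^s(\Omega)$ satisfies (C.3), which proves the first claim. Let $\chi$ be smooth, compactly supported and equal to $1$ on $\Omega$. Since $\hat u(\zeta)=\int\chi(x){\rm e}^{\ii\zeta\cdot x}u({\rm d}x)$, duality gives
\begin{equation}\label{ev}
|\hat u|\lesssim\|u\|_{-s}\quad\text{on each compact subset of }\mathbb{C}^d .
\end{equation}
We claim that, for each $A>0$,
\begin{equation}\label{high}
\|u\|_{-s}^2\lesssim\int_{\|\omega\|>A}|\hat u|^2\,\|\omega\|^{-2s}\dd\omega .
\end{equation}
Otherwise, there are $u_l$ with $\|u_l\|_{-s}=1$ for which the right side tends to zero. By (\ref{ev}) and Montel's theorem, a subsequence of $\hat u_l$ converges locally uniformly to an entire function. The limit vanishes for real $\|\omega\|>A$, hence everywhere. Then $\|u_l\|_{-s}\to0$, a contradiction.

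Under the spectral assumption, (\ref{ev}) and (\ref{high}) give $\|u\|_C\asymp\|u\|_{-s}$, that is, $\cN(C,\Omega)=H^s(\Omega)$.

\head{Proof of Theorem 2}
Assume (\ref{logint}). Choose $t_0$ with $m((0,t_0])>0$, and let $f_0$ be the part of (\ref{mix}) coming from $t\le t_0$. It is bounded and positive. For $r\ge1$,
\[
f(r)-f_0(r)\le f(1)\,{\rm e}^{-t_0(r^2-1)}\lesssim f_0(r).
\]
The function $\phi(v)=-\log f_0(\sqrt v)$ is nondecreasing and concave, because Laplace transforms are log-convex. Let $X$ be a standard Cauchy variable. By (\ref{logint}), $\Lambda=\E\phi(X^2)-\phi(0)$ is finite. For $0<y\le1$, symmetry and concavity give
\[
\E\,\phi\big(\|\omega+yX\varepsilon_1\|^2\big)\le\E\,\phi\big(\|\omega\|^2+y^2X^2\big)\le\phi(\|\omega\|^2)+\Lambda .
\]
Let $C_0$ be the kernel with spectral density $f_0$. By Lemma 5 and isotropy, $\|{\rm e}^{\xi\cdot x}u\|_{C_0}\lesssim\|u\|_{C_0}$ for $\|\xi\|\le1$. The mean value inequality in $\mathbb{C}^d$ then gives
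\[
\sup_{\|\omega\|\le1}|\hat u(\omega)|^2\lesssim\int_{\|\xi\|\le1}\int_{\|\omega\|\le2}|\hat u(\omega+\ii\xi)|^2\dd\omega\dd\xi\lesssim\|u\|_{C_0}^2 .
\]
Since $f\asymp f_0$ on $[1,\infty)$, it follows that $\|u\|_C\asymp\|u\|_{C_0}$. So $C$ satisfies (C.3).

For the converse, we use Beurling's gap theorem \citep[Chapter VII]{Koosis}: a finite complex measure $\sigma$ on $\R$ is zero if its Fourier transform vanishes on an interval and $\int_1^\infty x^{-2}\log|\sigma|([x,\infty))\dd x=-\infty$.

Suppose that (\ref{logint}) fails and that $C$ has a cut-off at $R$. By Theorem 1, Lemma 1 and (\ref{hardy}),
\begin{equation}\label{h1}
\int|g|^2\dd\mu\lesssim\int x^2|g|^2\dd\mu,\qquad g\in\cE_1 .
\end{equation}
Let $\psi$ be the transform of a smooth probability density supported in $(-R/4,R/4)$, and put $\rho=(1+x^2)|\psi|^2\mu$. Away from zero, $\mu$ has density proportional to $|x|^{d-1}f(|x|)$. As $f$ is nonincreasing, $\rho([x,\infty))\lesssim f(x)$ for $x\ge1$.

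For $v\in L_2(\rho)$, the measure $v\rho$ thus has tails $O(\sqrt{f})$. By Beurling's theorem, the exponential sums $p$ with frequencies in $(-R/4,R/4)$ are dense in $L_2(\rho)$. Inequality (\ref{h1}) holds for $g=p\psi$, and hence extends to every $p\in L_2(\rho)$. It fails when $p$ is the indicator of a short interval around zero, a contradiction.

\head{Proof of Theorem 3}
On a line, the spectral density is a multiple of $w(x)=(x^2+\beta^2)^{-s}$, with $\beta\ge1/\lambda$. One has
\[
P_y\log w(x)=-s\log\big(x^2+(\beta+y)^2\big)\ge\log w(x)-2s\lambda y .
\]
Apply Lemma 5 and differentiate at $y=0$. This gives
\begin{equation}\label{bmat}
b^*\le R+(2\nu+d)\lambda ,
\end{equation}
and Theorem 1 yields the upper bound in (b).

For the lower bound in (b), take $\lambda=1$. Since $a^*\ge R$, it suffices to prove $a^*\gtrsim\nu$. Since $\Phi_d\subset\Phi_1$, we may take $d=1$. In the unit of length $b^*$, the number ${\rm e}^{1/2}$ is a tilt bound, so (\ref{hardy}) gives
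\begin{equation}\label{poly}
\|g\|\le{\rm e}\,b^*\|xg\|,\qquad g\in\cE_1,
\end{equation}
where the norm has weight $(1+x^2)^{-\nu-1/2}$. This extends to polynomials $p$ with $\|xp\|<\infty$. To see it, take $g(x)=p(x)\psi(\eta x)$, with $\psi\in\cE_1$ and $\psi(0)=1$, and let $\eta\to0$.

Write $2\nu-3=4l+\gamma$, with an integer $l\ge0$ and $0\le\gamma<4$. With $x=\tan\vartheta$, put
\[
U(\vartheta)=\frac{\sin^2((l+1)\vartheta)}{\sin^2\vartheta},\qquad
p(x)=\frac{U(\vartheta)}{\cos^{2l}\vartheta}=\Big(\sum_{j=0}^l(1+\ii x)^{l-j}(1-\ii x)^j\Big)^2 .
\]
Integrating over $(-\pi/2,\pi/2)$,
\[
\|p\|^2=\int U^2\cos^{\gamma+2}\vartheta\dd\vartheta\gtrsim(l+1)^3,\qquad
\|xp\|^2=\int U^2\sin^2\vartheta\cos^\gamma\vartheta\dd\vartheta\le\int U\dd\vartheta=\pi(l+1).
\]
By (\ref{poly}), $b^*\gtrsim l+1\ge\nu/4$. This proves (b).

The lower bound in (a) follows from (\ref{two}) and (\ref{main}). The upper bound follows from (\ref{bmat}) if $\lambda\le R$. It also follows from (\ref{bmat}) if $\nu>1$, because then $1-C(R)\lesssim R^2/\lambda^2$.

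It remains to treat $\nu\le1$, $R=1$ and $\lambda\ge1$. Normalize the spectral density to $f=(\lambda^{-2}+\|\omega\|^2)^{-s}$, and put $I_j=\int_{\|\omega\|<1}\|\omega\|^{2j}f\dd\omega$. Then
\[
I_0\asymp\lambda^{2\nu},\qquad1\lesssim I_1\lesssim\log(2\lambda),\qquad I_2\lesssim1 .
\]
By (\ref{ev}), the derivatives of $\hat u$ of order at most two are $O(\|u\|_{-s})$ on the unit ball. Taylor's formula on this ball, and (\ref{high}) outside it, give uniformly in $\lambda$
\[
\int|\hat u|^2f\dd\omega\asymp I_0|\hat u(0)|^2+I_1\|\nabla\hat u(0)\|^2+\|u\|_{-s}^2 .
\]
When $u$ is replaced by $x_1u$, the right side is at most a constant times $I_0\|\nabla\hat u(0)\|^2+I_1\|u\|_{-s}^2$. Since $I_1^2\lesssim I_0$, we obtain $\|x_1u\|_C^2\lesssim(I_0/I_1)\|u\|_C^2$. The quadratic form of $(x_1+y_1)C(\|x-y\|)$ is $2\,{\rm Re}\,\langle x_1u,u\rangle_C$, so $b^*\lesssim(I_0/I_1)^{1/2}$. Finally, $1-\cos\omega_1\le2\min(1,\|\omega\|^2)$ gives $1-C(1)\lesssim I_1/I_0$, which completes (a).

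\head{Proof of Proposition 2}
By reflection, $b$ is the least number for which both matrices $b\Sigma\pm(D\Sigma+\Sigma D)$ are positive definite. In particular, $b\ge n$. The proof of Lemma 4 applies to the sites $j-n/2$ and to the autocovariances of a moving average of order $q\ge n$. Differentiating at $t=0$ gives $b\le q+n\le2q$.

Conversely, place the sites at spacing $\delta=1/b$. The differential inequality in the proof of Theorem 1 gives (\ref{hyp}) with $M={\rm e}^{1/2}{\rm e}^{n\delta/2}\le{\rm e}$. Lemma 3 provides a nonnegative trigonometric polynomial of degree at most $ab$, with $a$ an absolute constant, whose first coefficients are $c_0,\dots,c_n$. By the Fej\'er--Riesz theorem, its even part is the spectral density of a real moving average of order at most $ab$.

\end{document}
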